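\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1~}}

\title{\LARGE \bf Self-Organization of Any Continuous Pattern, up to Symmetry, with a Single Diffuser: Almost Global Design Based on Root Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical cells that exchange one diffusible molecule can lose spatial homogeneity through a Turing instability of finite wavelength, called Type-I. We ask which patterns such a population can be made to form without preparation of its initial state. This paper makes three contributions.
(i) We shape the root locus of the local dynamics so that the single diffuser carries any finite number of channels, each attached to a chosen spatial mode.
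(ii) For every smooth bounded connected domain, we construct smooth kinetics, tuned to the domain and the diffusion coefficient, for which an isolated cell is globally stable and the population is Type-I Turing unstable. From almost every initial state, a fixed continuous function of the concentrations in each cell converges to the position of that cell, up to a common symmetry of the domain. If the symmetry group is finite, one more non-diffusing species then converges exactly to any prescribed continuous pattern, up to symmetry.
(iii) On an interval, five species suffice to generate the position, and three species, the minimum, give an almost globally attracting standing wave of any prescribed mode.
\end{abstract}

\section{Introduction}

Turing \cite{Turing} proposed that reaction and diffusion can create form in an initially homogeneous tissue. Wolpert \cite{Wolpert} observed that cells which know their own position can produce any form. The first mechanism needs no external cue, but it typically gives spots or stripes whose arrangement depends on the initial noise. The second is precise, but it presupposes a source of positional information.

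Engineered cell populations face a further constraint, since they often communicate through only one diffusible molecule \cite{Hsia}. Miyazako, Hori and Hara \cite{MHH} studied this case by the root locus. They separated Type-I Turing instability, in which a finite spatial mode dominates, from Type-II instability, in which infinitely fine modes dominate. They showed that Type-I instability is possible with three species and impossible with two; see also \cite{Hori}. This analysis is linear, and the eventual pattern was found by simulation.

Much of the nonlinear theory is negative. With one diffuser on a convex domain, non-constant regular steady states are unstable, apart from a degenerate case \cite{MKS,Cygan}. Stable steady states with jumps do exist \cite{Harting}, but they are not unique. Recent single-morphogen models obtain patterns by letting the morphogen diffuse in several layers \cite{Mahashri}.

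Two other lines of work are close to ours. Gene networks can approximate arbitrary patterns when they are given position-dependent inputs \cite{GV,VR}. Smale \cite{Smale} constructed two cells with four chemicals that are globally stable in isolation and oscillate from almost every initial state when coupled; see \cite{PGN,Nijholt} for extensions to finite networks. (The universality proved in \cite{Cotler} concerns computation in spatially homogeneous states.)

These results leave open whether a Turing instability can reliably deliver a \emph{prescribed} pattern, with no external gradient and no control of the initial state. We show that it can, and that one diffuser is enough. Our contributions are the following.
\begin{itemize}
\item[(i)] We place finitely many closed-loop poles on the imaginary axis, at prescribed distinct frequencies and prescribed spatial modes, while all other poles stay stable (Lemma 1).
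\item[(ii)] For every smooth bounded connected domain and every diffusion coefficient, we construct globally stable cells whose Type-I instability generates exact positional information, up to a symmetry of the domain, from almost every initial state (Theorem 1). One such network serves for all continuous patterns on that domain. The pattern is a read-out of oscillating concentrations. When the symmetry group is finite, it is also the stationary limit of a reporter species (Proposition 1).
\item[(iii)] On an interval, five species suffice for (ii). Three species give a continuum version of Smale's example, with a standing wave of any prescribed mode (Theorem 2).
\end{itemize}
We know of no earlier result of type (ii), even when all species may diffuse.

Several ingredients are borrowed. Realizing a chosen vector field on an invariant manifold of a parabolic equation is a method of Pol\'a\v{c}ik \cite{Polacik}. Laplace eigenfunctions are used as coordinates in \cite{BBG}, and graph eigenvectors are read from local time signals in \cite{Sahai}. Our orthonormalization is a variant of Oja's flow \cite{Oja}. Steering by a Morse function with one minimum follows \cite{KR}, and the exclusion of unwanted behavior by volume expansion is in the spirit of \cite{Rantzer}.

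Section 2 introduces the model, and Section 3 defines the design goal. Section 4 constructs the channels by the root locus. Section 5 gives conditions for almost global convergence and proves the main theorem. Section 6 treats small networks, and Section 7 concludes. Two longer proofs are in the appendices.

We write $\langle u\rangle$ for the spatial average of $u$, $\partial_\nu$ for the normal derivative, and $Z^*$ for the conjugate transpose. For matrices, $|Z|$ is the Frobenius norm and $\|Z\|$ is the operator norm.

\section{Control Theoretic Formulation}

\subsection{The model}
Let $\Omega\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary. An interval is allowed. The concentrations $x(\xi,t)\in\R^n$, measured from a homogeneous equilibrium, obey
\begin{align}
\frac{\partial x}{\partial t}=f(x)+\mu e_ne_n^T\nabla^2x\quad\text{in }\Omega,\qquad \partial_\nu x_n=0\quad\text{on }\partial\Omega. \label{rd}
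\end{align}
Here $\mu>0$, $e_n=[0,\dots,0,1]^T$, and $f$ is smooth and globally Lipschitz with $f(0)=0$. The kinetics $f$ depend neither on $\xi$ nor on $t$. We use mild solutions in $\mathcal X:=C(\bar\Omega;\R^n)$. The linear part generates an analytic semigroup on this space \cite[Corollary 3.1.24]{Lunardi}.

\subsection{Modal subsystems}
Let $0=\lambda_0<\lambda_1<\cdots$ be the distinct Neumann eigenvalues of $-\mu\nabla^2$. Let $E_j$ be the eigenspace of $\lambda_j$, $d_j$ its dimension, and $P_j$ the $L^2$-orthogonal projection onto it.

Put $A:=Df(0)$, and let $\tilde A$ be its upper left $(n-1)\times(n-1)$ block. On $E_j$ the linearization of (\ref{rd}) has the matrix $A-\lambda_je_ne_n^T$. Its eigenvalues, the poles of mode $j$, lie on the root locus of
\[
h(s)=\det(sI-\tilde A)/\det(sI-A)
\]
at the gain $\lambda_j$. As $j\to\infty$, one pole tends to $-\infty$ and the others tend to $\operatorname{spec}\tilde A$ \cite{MHH}.

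\section{Definition of Self-Organized Positional Information}

We first describe populations whose activity is entirely due to diffusion.

\head{Definition 1.}
{\it The cells are quiescent if $0$ is globally asymptotically stable for $\dot x=f(x)$, and $A$ and $\tilde A$ are Hurwitz. In this case, (\ref{rd}) is Type-I Turing unstable if some mode has a pole with positive real part.}

\medskip
Since $\tilde A$ is Hurwitz, only finitely many modes can be unstable. The rightmost pole then belongs to a finite mode, as required in \cite{MHH}.

\head{Definition 2.}
{\it A set $\mathcal U\subset\mathcal X$ is full if it is open and there is a finite-dimensional subspace $V$ such that, for every $x\in\mathcal X$, we have $x+u\in\mathcal U$ for Lebesgue-almost every $u\in V$.}

\medskip
A full set is open, dense, and prevalent in the sense of \cite{HSY}. This is what we mean by ``almost every initial state''.

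Let $\Gamma$ be the group of Euclidean isometries that map $\Omega$ onto itself. It is a compact Lie group. It is finite for an interval and for every planar domain other than a disc or a circular annulus.

\head{Definition 3.}
{\it The system (\ref{rd}) self-organizes positional information if there are a compact invariant set $\mathcal A\subset\mathcal X$ and a continuous map $H:\R^n\to\R^d$ such that

\smallskip\noindent
(A) $\mathcal A$ is asymptotically stable, is bounded in $C^2(\bar\Omega)$, and has a full basin of attraction;

\noindent
(B) for each $u\in\mathcal A$ there is $g\in\Gamma$ with $H(u(\xi))=g\xi$ for all $\xi\in\bar\Omega$.}

\medskip
Such a population can form every pattern.

\head{Proposition 1.}
{\it Suppose (\ref{rd}) self-organizes positional information. Let $p\in C(\bar\Omega)$, extended continuously to $\R^d$. Every solution in the basin of $\mathcal A$ satisfies
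\[
\lim_{t\to\infty}\ \min_{g\in\Gamma}\ \max_{\xi\in\bar\Omega}\ |p(H(x(\xi,t)))-p(g\xi)|=0 .
\]
If $\Gamma$ is finite, then $g$ can be chosen independently of $t$, and the non-diffusing reporter
\[
\partial r/\partial t=-r+p(H(x))
\]
converges uniformly to $p\circ g$ from any bounded initial value.}

\head{Proof.}
By (B) and uniform continuity on bounded sets, $H\circ x(t)$ approaches the set $\Gamma\subset C(\bar\Omega;\R^d)$. This gives the first claim. If $\Gamma$ is finite, this continuous curve approaches a single element $g$. The claim on $r$ then follows by variation of constants. $\hfill\Box$

\head{Remark 1.}
Neither qualification in Definition 3 can be removed. Homogeneous states remain homogeneous, so some initial states must be excluded. Moreover, $x(g\xi,t)$ is a solution whenever $x(\xi,t)$ is. Since two full sets intersect, convergence of a read-out to $p$ itself on a full set would force $p=p\circ g$ for all $g\in\Gamma$. $\hfill\Box$

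\section{Design of Communication Channels by Root Locus}

A point of the root locus determines its gain through $\lambda=-1/h(s)$. Different spatial modes therefore oscillate differently, and a cell can tell them apart by temporal filtering. We now use this observation as a design tool.

A \emph{channel} is a pair $(k_l,j_l)$ of non-negative integers, called its frequency and its mode. We consider finite families of channels with distinct frequencies, in which $k_l=0$ is allowed only together with $j_l=0$. Channel $l$ has a variable $w_l\in\C$, which is real if $k_l=0$. Let $W$ be the real vector space of all $w=(w_l)$, and put
\[
T_\theta w:=(e^{ik_l\theta}w_l)_l .
\]
The state of a cell is $x=(w,v)\in W\times\R=\R^n$, where $v$ is the diffuser.

Put $y:=v-\sum_l\re w_l$. We define a matrix $A_0$ and the operator $\mathcal L:=A_0+\mu e_ne_n^T\nabla^2$ by writing $\partial x/\partial t=\mathcal Lx$ as
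\begin{align}
\frac{\partial w_l}{\partial t}=ik_lw_l+\delta\beta_ly,\qquad
\frac{\partial y}{\partial t}=\sum_l\lambda_{j_l}\re w_l-y+\mu\nabla^2v. \label{lin}
\end{align}
Here $\beta_l:=k_l-i(1+\lambda_{j_l})$ if $k_l>0$, and $\beta_l:=1$ if $k_l=0$.

Let $V$ be the finite-dimensional space of functions $w:\bar\Omega\to W$ with $w_l\in E_{j_l}\otimes\C$ for all $l$. We regard $V$ as a subspace of $\mathcal X$ by setting $y=0$. Put $\mathcal Pw:=(P_{j_l}w_l)_l\in V$.

\head{Lemma 1.}
{\it For sufficiently small $\delta>0$, the following hold.

\smallskip\noindent
(a) $\tilde A_0$ is Hurwitz, and $ik_l$ is a simple pole of mode $j_l$.

\noindent
(b) There is an invariant splitting $\mathcal X=V\oplus\mathcal X_s$, with projections $\Pi_c$ and $\Pi_s$, such that $e^{t\mathcal L}=T_t$ on $V$ and $\|e^{t\mathcal L}\Pi_s\|\le Ce^{-\alpha t}$ for some $\alpha>0$.

\noindent
(c) There is a linear map $B:W\to\R^n$ such that $\Pi_cBw=\mathcal Pw$ for all $w\in C(\bar\Omega;W)$.}

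\head{Proof.}
At the gain $\lambda$, the last equation of (\ref{lin}) becomes
\[
\dot y=-(1+\lambda)y-\sum_l(\lambda-\lambda_{j_l})\re w_l .
\]
Put $\eta:=1/(1+\lambda)\in[0,1]$ and $\Delta_l:=1-(1+\lambda_{j_l})\eta$. The characteristic equation is obtained by clearing denominators in
\[
1+\eta s+\frac\delta2\sum_l\Delta_l\Big(\frac{\beta_l}{s-ik_l}+\frac{\bar\beta_l}{s+ik_l}\Big)=0 .
\]
For $\eta=0$ this is the characteristic equation of $\tilde A_0$.

By the implicit function theorem there is a simple root $s_l$ near $ik_l$. Since $\re[\beta_l/(1+ik_l\eta)]=k_l\Delta_l/(1+k_l^2\eta^2)$ for $k_l>0$, we have, uniformly in $\eta$,
\[
\re s_l=-\frac{\delta k_l\Delta_l^2}{2(1+k_l^2\eta^2)}+O(\delta^2)\quad(k_l>0),\qquad
s_l=-\delta(1-\eta)+O(\delta^2)\quad(k_l=0).
\]
If $\lambda=\lambda_{j_l}$, then $\Delta_l=0$ and $s_l=ik_l$ exactly. On the other gains $\lambda_j$ and at $\lambda=\infty$, $|\Delta_l|$ is bounded away from zero, so $\re s_l\le-c\delta$ for some $c>0$. For finite $\lambda$ the trace is $-1-\lambda$, so the one remaining root is $-1-\lambda+O(\delta)$. This proves (a).

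The imaginary poles of mode $j$ have the invariant subspace
\[
W_j:=\{y=0,\ w_l=0\text{ unless }j_l=j\},
\]
on which the flow is $T_t$. Let $\pi_j$ be the spectral projection of $A_0-\lambda_je_ne_n^T$ onto $W_j$, and put $\Pi_c:=\sum_j\pi_jP_j$. This is a finite sum.

For $s\notin\operatorname{spec}\tilde A_0$, eliminating the non-diffusers reduces $s-\mathcal L$ to the scalar operator $1/h(s)-\mu\nabla^2$, with $h$ formed from $A_0$. This operator is invertible unless $s$ is a pole of some mode. The same argument applies on the complement of finitely many $E_j$. Hence the spectrum of $\mathcal L$ on $\ker\Pi_c$ lies in a half-plane $\re s\le-c\delta$. Since the semigroup is analytic, (b) follows.

Finally, consider $(\pi_j)_j:\R^n\to\bigoplus_jW_j=W$. At $\delta=0$ the functionals $w_l$ are left eigenvectors for the simple eigenvalues $ik_l$. So this map tends to $(w,v)\mapsto w$ as $\delta\to0$, and it is onto for small $\delta$. Any right inverse $B$ satisfies (c). $\hfill\Box$

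\head{Remark 2.}
By (c), whatever the cells feed into channel $l$ is projected onto $E_{j_l}$. In particular, a channel of mode $0$ gives every cell access to an average over the whole population. $\hfill\Box$

\section{Conditions for Almost Global Pattern Formation}

\subsection{A finite-dimensional sufficient condition}
Fix $\delta$ as in Lemma 1. Let $G:W\to W$ be smooth and bounded, with bounded derivatives, and suppose that $G(0)=0$ and $G(T_\theta w)=T_\theta G(w)$. We consider the kinetics
\begin{align}
f(x)=(A_0-\eps I)x+\eps BG(w)+\eps^2q(x). \label{kin}
\end{align}
The term $q$ is any smooth map with $q(0)=0$ and $\|q\|_{C^3(\R^n)}\le1$. It represents modeling error and may be taken to be zero.

The \emph{reduced system} is the ordinary differential equation
\begin{align}
u'=F(u):=-u+\mathcal PG(u),\qquad u\in V. \label{red}
\end{align}
It commutes with $T_\theta$ and with $u\mapsto u\circ g$ for $g\in\Gamma$. The subspace $V_0$ of constant functions is invariant. A point is called \emph{recurrent} if it belongs to its own $\omega$-limit set.

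\head{Assumption 1.}
{\it
(H1) There is an equilibrium $u_*$ of (\ref{red}), not fixed by all $T_\theta$, such that $DF(u_*)$ has exactly $\dim\mathcal M$ eigenvalues with non-negative real part, counted with multiplicity. Here $\mathcal M:=\{T_\theta u_*\circ g:\theta\in\R,\ g\in\Gamma\}$.

\noindent
(H2) $\dv F>0$ at every recurrent point outside $\mathcal M$.

\noindent
(H3) $G$ vanishes on a neighborhood of $0$ in $V_0$, and all solutions in $V_0$ tend to $0$.

\noindent
(H4) Some channel has a non-zero mode. The map $DG(0)$ multiplies all such channels by a number $\Lambda>1$, and the other channels by $0$.}

\head{Proposition 2.}
{\it Under Assumption 1, the following hold for (\ref{rd}) and (\ref{kin}) when $\eps>0$ is sufficiently small, uniformly in $q$.

\smallskip\noindent
(a) The cells are quiescent, and the system is Type-I Turing unstable.

\noindent
(b) There is a compact, invariant, asymptotically stable set with a full basin, of the form
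\[
\mathcal A=\{X_\theta\circ g:\theta\in\R/2\pi\mathbb Z,\ g\in\Gamma\},\qquad X_\theta=T_\theta u_*+S_\theta .
\]
It is homeomorphic to $\mathcal M$. If $\dim\mathcal M=1$, its components are periodic orbits.

\noindent
(c) $\partial_\nu S_\theta=0$, and as $\eps\to0$,
\[
\sup_\theta\|S_\theta\|_{C^2(\bar\Omega)}=o(1),\qquad \|S_\theta-S_{\theta'}\|_\infty\le o(1)\,|\theta-\theta'| .
\]}

The proof is in Appendix A. The only global requirement on the patterned dynamics is (H2). It says that volume expands wherever a solution could be trapped away from $\mathcal M$.

\subsection{Systems on an arbitrary domain}

Our main result is the following.

\head{Theorem 1.}
{\it Let $\Omega\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $\mu>0$. There are $n$ and smooth, globally Lipschitz kinetics $f:\R^n\to\R^n$, depending only on $\Omega$ and $\mu$, such that

\smallskip\noindent
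(I) the cells are quiescent and (\ref{rd}) is Type-I Turing unstable;

\noindent
(II) (\ref{rd}) self-organizes positional information.

\smallskip\noindent
If $\Gamma$ is finite, $\mathcal A$ consists of $|\Gamma|$ periodic orbits. These properties persist, with modified $\mathcal A$ and $H$, under smooth perturbations of $f$ that vanish at $0$ and are sufficiently small in $C^3(\R^n)$.}

\medskip
The idea is to let the population grow an orthonormal basis of each of the first $J$ eigenspaces. The resulting bases depend on the initial state. The cells then use population averages to rotate them into a standard position.

Let the entries of $\Psi_j:\bar\Omega\to\R^{d_j}$ be a basis of $E_j$ with $\langle\Psi_j\Psi_j^T\rangle=I$. Put $\Psi:=(\Psi_1,\dots,\Psi_J)$ and $n_a:=d_1+\dots+d_J$. Let $\mathcal Z$ be the space of complex block diagonal matrices with block sizes $d_1,\dots,d_J$. Let $K\subset\mathcal Z$ be the connected group of unitary ones, and $\mathfrak k$ its Lie algebra. Each $g\in\Gamma$ gives a real matrix $U_g\in K$ with $\Psi\circ g=U_g\Psi$. Put $K_0:=\{U_g:g\in\Gamma\}$.

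\head{Lemma 2.}
{\it For sufficiently large $J$, the following hold.

\smallskip\noindent
(a) $\Psi$ is injective. There is $C$ such that every $u\in C^2(\bar\Omega)$ with $\partial_\nu u=0$ satisfies
\[
|u(\xi)-u(\xi')|\le C\|u\|_{C^2}|\Psi(\xi)-\Psi(\xi')|\qquad(\xi,\xi'\in\bar\Omega).
\]
(b) If $U\in K$, and $U\Psi$ and $\Psi$ have the same distribution under Lebesgue measure on $\Omega$, then $U\in K_0$.}

\medskip
The proof is in Appendix B.

\head{Proof of Theorem 1.}
Fix $J$ as in Lemma 2. We construct $G$, verify Assumption 1, and then define $H$.

\head{Step 1: Moments and channels.}
For $a\in\C^{n_a}$, let $\Phi(a)\in\R^{n_m}$ list all monomials in the real and imaginary parts of $a$ of degrees $1,\dots,r$, where $r\ge2$. Define
\[
M(Z):=\langle\Phi(Z\Psi)\rangle,\qquad Z\in\mathcal Z .
\]
The group $K$ acts linearly on $\R^{n_m}$ by $U\cdot\Phi(a)=\Phi(Ua)$, and $M(UZ)=U\cdot M(Z)$.

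The stabilizer of $M(I)$ decreases with $r$. Moments determine a compactly supported measure, so the intersection of these stabilizers is $K_0$ by Lemma 2(b). A decreasing sequence of compact Lie groups is eventually constant. We may therefore fix $r$ so that the stabilizer equals $K_0$. The orbit $\mathcal O:=M(K)\cong K/K_0$ is a compact connected submanifold of $\R^{n_m}$.

Since $r\ge2$, there is a linear map $\Gr$ from $\R^{n_m}$ to the Hermitian matrices in $\mathcal Z$ with $\Gr\Phi(a)=\operatorname{diag}(a_ja_j^*)$, where $a_j$ is the $j$-th block of $a$. Thus $\Gr M(Z)=ZZ^*$.

We use the channels $w=(\rho,z,a,m)$:
\begin{itemize}
\item an activity $\rho\in\R$, of frequency $0$ and mode $0$;
\item a clock $z\in\C$, of frequency $1$ and mode $0$;
\item an address $a\in\C^{n_a}$, whose block $a_j$ has mode $j$;
\item moments $m\in\C^{n_m}$, of mode $0$.
\end{itemize}
The entries of $a$ and $m$ receive the frequencies $2,3,\dots$. On $V$, the variables $\rho,z,m$ are constant in space, and $a=Z\Psi$ with $Z\in\mathcal Z$. Put $n_V:=\dim_\R V$ and $\Lambda:=n_V+1$.

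\head{Step 2: Steering.}
A compact connected manifold carries a Morse function with exactly one local minimum \cite{Morse}. Take such a function on $\mathcal O$, and move its minimum to $M(I)$ by the action of $K$.

Every other critical point has a descending direction. Choose a Riemannian metric that is constant and diagonal in a Morse chart at each of these points, with very small weights in the descending directions. Then the negative gradient field $\mathcal V$ satisfies
\begin{align}
\operatorname{tr}D\mathcal V>n_V\quad\text{at every critical point other than }M(I). \label{trace}
\end{align}
At $M(I)$, the matrix $D\mathcal V$ is Hurwitz.

For $M\in\mathcal O$, the infinitesimal action maps $\mathfrak k$ onto the tangent space of $\mathcal O$. Let $\Xi(M)\in\mathfrak k$ be the element of least norm with $\Xi(M)\cdot M=\mathcal V(M)$. It depends smoothly on $M$ and vanishes at the critical points. Extend it to a smooth map $\Xi:\R^{n_m}\to\mathfrak k$ with compact support in $\{\|\Gr M-I\|<1/2\}$. For complex $m$, both $\Xi$ and $\Gr$ are applied to $\re m$.

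\head{Step 3: The nonlinearity.}
For any $\Lambda>1$, put
\[
\kappa_\Lambda(t):=\Lambda\big(1+(\Lambda^2-1)t\big)^{-1/2}\quad(t\ge0),\qquad \sigma_\Lambda(z):=\kappa_\Lambda(|z|^2)z,
\]
and extend $\kappa_\Lambda$ to a smooth bounded function on $\R$. The map $\sigma_\Lambda$ is the gradient of a convex function, so $\dv\sigma_\Lambda\ge0$. For $z'=-z+\sigma_\Lambda(z)$, the modulus has the equilibria $0$ and $1$ only, and the latter is linearly stable.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\psi_0,\psi_1,\psi_2$ be smooth radial cutoffs with compact support and values in $[0,1]$, where $\psi_i=1$ on the ball of radius $R_i$. For real $z\ge0$, define
\begin{align*}
\gamma&:=\chi(z)\chi(\rho),\\
Q&:=(1-\gamma)\Lambda I+\gamma\,\psi_2(m)\big[\kappa_\Lambda(\Gr m)+\Xi(m)\big],\\
G_a&:=\psi_0(a)\,Qa,\\
G_\rho&:=\psi_1(a)\big(2\re(a^*G_a)-|a|^2\big),\\
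G_m&:=\chi(z)\psi_1(a)\big(\Phi(a)+D\Phi(a)[G_a-a]\big),\\
G_z&:=\chi(4\rho)\,\sigma_{\Lambda'}(z).
\end{align*}
Extend $G$ to complex $z$ by $G(T_\theta w)=T_\theta G(w)$. For $|z|<1/4$ we have $Q=\Lambda I$ and $G_m=0$, and the formulas are already smooth and equivariant. Hence $G$ is smooth. The cutoffs make $G$ and its derivatives bounded.

The norm $\|Q\|$ has a bound independent of the cutoffs. We can therefore choose, in this order,
\begin{gather*}
C_0:=\Lambda+2\sqrt{n_a}\,(1+\sup\|\Xi\|),\qquad R_0>C_0\max|\Psi|,\\
R_1>\sup|G_a|\max|\Psi|,\qquad R_2>\sup|G_m| .
\end{gather*}
The constant $\Lambda'>1$ enters only $G_z$ and is chosen last.

On $V_0$ we have $a=0$, so $G_a$, $G_\rho$ and $G_m$ vanish. Then $\rho$ and $m$ decay. Once $\rho\le1/16$, we have $G_z=0$, and $z$ decays too. This proves (H3). Near $0$ we have $G_a=\Lambda a$, $G_z=0$ and $G_m=0$, while $G_\rho$ is quadratic. This proves (H4).

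\head{Step 4: Verification of (H2).}
Consider the orbit of a recurrent point. It is bounded for all positive and negative times, and a continuous function that is monotone along it is constant. Since $z'$ is a real multiple of $z$, equivariance allows us to assume $z\ge0$.

Variation of constants in (\ref{red}) gives $|Z|\le\sup|G_a|$ and $|m|\le\sup|G_m|$. Hence $\psi_1=\psi_2=1$ near the orbit. The projections $P_j$ are orthogonal and $\langle|a|^2\rangle=|Z|^2$, so
\[
(|Z|^2)'=-2|Z|^2+2\re\langle a^*G_a\rangle .
\]
Thus $e_0:=\rho-|Z|^2$ satisfies $e_0'=-e_0$, and $\rho=|Z|^2$ on the orbit.

While $\rho\le1/4$, we have $Z'=(\Lambda-1)Z$. By recurrence, either $Z\equiv0$ or $\rho\ge1/4$ throughout. In the second situation $z'=-z+\sigma_{\Lambda'}(z)$, so $z\equiv0$ or $z\equiv1$.

\smallskip\noindent
{\bf Case 1: $Z\equiv0$.} Then $\rho=0$, and consequently $z=0$ and $m=0$. By (H4), $\dv F(0)\ge-n_V+\Lambda>0$.

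\smallskip\noindent
{\bf Case 2: $\rho\ge1/4$ and $z\equiv0$.} The $z$ equation contributes $2(\Lambda'-1)$ to $\dv F$. The other contributions are bounded on $V$, independently of $\Lambda'$. We fix $\Lambda'$ so large that $\dv F>0$ here.

\smallskip\noindent
{\bf Case 3: $\rho\ge1/4$ and $z\equiv1$.} We first show that the cutoff $\psi_0$ is inactive. The entries of $a_j$ lie in $E_j\otimes\C$, so $\langle(P_jG_{a_j})a_j^*\rangle=\langle G_{a_j}a_j^*\rangle$. It follows that
\[
(\Gr m-ZZ^*)'=-(\Gr m-ZZ^*),
\]
and hence $\Gr m=ZZ^*$.

Now $1-\gamma\ne0$ implies $|Z|\le1$, and $\Xi(m)\neq0$ implies $\|Z\|\le2$. Also $\|\kappa_\Lambda(ZZ^*)Z\|\le2$. Therefore $|QZ|\le C_0$. The equation for $Z$ is
\[
Z'=-Z+QZ\Theta,\qquad \Theta:=\operatorname{diag}\langle\psi_0(a)\Psi_j\Psi_j^T\rangle,\qquad 0\le\Theta\le I .
\]
Hence $|Z|\le C_0$, and $\psi_0=1$ near the orbit.

Consequently $a'=G_a-a$ holds pointwise near the orbit. There we first rotate $(a,m)$ by $T_{-\arg z}$, and then use the coordinates $(z,e_0,e,Z)$ with $e:=m-M(Z)$. Both changes preserve volume, and so they preserve the divergence. The system becomes
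\begin{align}
z'=-z+\sigma_{\Lambda'}(z),\qquad e_0'=-e_0,\qquad e'=-e,\qquad Z'=(Q-I)Z. \label{tri}
\end{align}
In particular, $e=0$ on the orbit.

If $\rho<1$, then $ZZ^*<I$, the Hermitian part of $Q$ exceeds $I$, and $\rho'>0$. By recurrence, $\rho\ge1$. Thus $\gamma=1$ nearby, and on $\{e_0=0,\ e=0\}$ the last equation of (\ref{tri}) is
\begin{align}
Z'=-Z+\kappa_\Lambda(ZZ^*)Z+\Xi(M(Z))Z. \label{Zeq}
\end{align}
Let $D_1$ and $D_2$ be the divergences, with respect to $Z$, of the second and third terms. By (\ref{tri}),
\[
\dv F\ge-n_V+D_1+D_2 .
\]

The second term is a positive multiple of the gradient of $\operatorname{tr}(I+(\Lambda^2-1)ZZ^*)^{1/2}$. This function is the nuclear norm of $[\,I,\ \sqrt{\Lambda^2-1}\,Z\,]$, so it is convex. The Jacobian of the second term is therefore positive semidefinite, and $D_1\ge0$.

Since $\Xi$ is skew-Hermitian, the third term only conjugates $ZZ^*$ by unitary matrices. Each eigenvalue $s$ of $ZZ^*$ thus obeys $s'=2(\kappa_\Lambda(s)-1)s$. By recurrence, $s\in\{0,1\}$. There are two possibilities.

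\emph{Some eigenvalue is $0$.} Then $\Xi$ vanishes nearby, so $D_2=0$. In a singular block, take unit vectors $b,c$ with $Z^*b=0$ and $Zc=0$. The direction $bc^*$ is an eigenvector of the above Jacobian with eigenvalue $\kappa_\Lambda(0)=\Lambda$. Hence $D_1\ge\Lambda$ and $\dv F>0$.

\emph{All eigenvalues are $1$.} Then $Z\in K$ and $M(Z)'=\mathcal V(M(Z))$. By recurrence, $M(Z)$ is a critical point, so $\Xi(M(Z))=0$. The derivative of the third term of (\ref{Zeq}) is
\begin{align}
\hat Z\mapsto\big(D\Xi\,DM[\hat Z]\big)Z. \label{third}
\end{align}
Its range lies in the tangent space $\mathfrak kZ$ of $K$. On $\mathfrak kZ$ it vanishes on the kernel of $DM$, and it induces $D\mathcal V$ on the quotient, which is the tangent space of $\mathcal O$. Hence $D_2=\operatorname{tr}D\mathcal V$.

If $M(Z)\ne M(I)$, then (\ref{trace}) gives $\dv F>0$. Otherwise $Z\in K_0$, and the point lies in the set $\mathcal M$ generated by the equilibrium
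\[
u_*:=(\rho,z,a,m)=(n_a,\,1,\,\Psi,\,M(I)).
\]
This proves (H2).

\head{Step 5: Verification of (H1).}
The linearization of (\ref{tri}) at $u_*$ is block triangular. The $z$ block has one zero and one negative eigenvalue. The $(e_0,e)$ block is $-I$.

In the $Z$ block, $\mathfrak k$ is invariant. The quotient is parametrized by the variation of $ZZ^*$, on which the block acts as the scalar $2\kappa_\Lambda'(1)<0$. On $\mathfrak k$ the block is (\ref{third}). It vanishes on the Lie algebra of $K_0$ and induces the Hurwitz matrix $D\mathcal V(M(I))$ on the quotient.

So exactly $1+\dim K_0=\dim\mathcal M$ eigenvalues have non-negative real part, and (H1) holds.

\head{Step 6: The read-out.}
Proposition 2 now gives (I) and condition (A) of Definition 3. For $|\theta-\theta'|\le\pi$, put
\[
\ell:=|\theta-\theta'|+|\Psi(\xi)-\Psi(\xi')| .
\]
The $z$ and $a$ components show that $|T_\theta u_*(\xi)-T_{\theta'}u_*(\xi')|\ge c\,\ell$ for some $c>0$. Proposition 2(c) and Lemma 2(a) give $|S_\theta(\xi)-S_{\theta'}(\xi')|\le o(1)\,\ell$.

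For small $\eps$, the map $(\theta,\xi)\mapsto X_\theta(\xi)$ is therefore a continuous injection of the compact set $(\R/2\pi\mathbb Z)\times\bar\Omega$ into $\R^n$. Define $H(X_\theta(\xi)):=\xi$ on its image, and extend $H$ by Tietze's theorem. Then $H(X_\theta(g\xi))=g\xi$, which is (B).

If $\Gamma$ is finite, $\mathcal M$ consists of $|\Gamma|$ circles. Robustness follows because $q$ in (\ref{kin}) is arbitrary. $\hfill\Box$

\medskip
On any prescribed bounded set of initial states, the kinetics can be taken to be chemical.

\head{Corollary 1.}
{\it Let $\Omega$, $\mu$ and $n$ be as in Theorem 1, and let $R>0$. There is a mass-action network with $n$ species, possibly of high reaction order, that has a Type-I Turing unstable positive equilibrium $\bar x$ with the following properties. An isolated cell starting within distance $R$ of $\bar x$ converges to $\bar x$. Solutions with $\|x(\cdot,0)-\bar x\|_\infty\le R$ stay positive, and those that also start in a certain full set satisfy the conclusions of Proposition 1.}

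\head{Proof.}
Fix $\eps$, and let $f^0$ be (\ref{kin}) with $q=0$. By (\ref{bounds}) below, solutions of initial norm at most $R$ have norm at most some $R'$, independent of $q$. Translate the equilibrium to $\bar x:=(R'+2,\dots,R'+2)$.

On the cube of half-width $R'+1$ about $\bar x$, approximate $f_i^0(x-\bar x)/x_i$ in $C^3$ by a polynomial $p_i$ with $p_i(\bar x)=0$. For a good enough approximation, the field $(x_ip_i(x))_i$ agrees on the cube of half-width $R'$ with the translate of (\ref{kin}) for some admissible $q$.

Each monomial of $x_ip_i$ is the mass-action rate of a reaction that produces or consumes one molecule of species $i$ and leaves the other species unchanged. $\hfill\Box$

\section{Examples with $n=3$ and $n=5$ Species}

For simple eigenvalues the construction becomes much smaller.

\head{Theorem 2.}
{\it (a) Let $\lambda_j$, $j\ge1$, be a simple eigenvalue with eigenfunction $\phi$. There is a Type-I Turing unstable system (\ref{rd}) with $n=3$ and quiescent cells in which one asymptotically stable periodic orbit has a full basin. The diffuser profiles on this orbit can be made arbitrarily $C^2$-close to the standing wave $R_*\phi(\xi)\cos\theta$, $\theta\in\R$, for a fixed $R_*>0$.

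\noindent
(b) For $\Omega=(0,L)$, Theorem 1 holds with $n=5$.}

\head{Proof.}
(a) Normalize $\langle\phi^2\rangle=1$. Use one channel $a$, of frequency $1$ and mode $j$, and put $G(a):=\sigma_3(a)$. With $a=Z\phi$ and $Z\in\C$, the reduced system is
\begin{align}
Z'=\big(\langle\phi^2\kappa_3(|Z|^2\phi^2)\rangle-1\big)Z. \label{ex}
\end{align}
The average decreases from $3$ to $0$, with negative derivative for $|Z|>0$. Hence there is a single, linearly attracting circle of equilibria $|Z|=R_*$. This circle is $\mathcal M$, because $\phi\circ g=\pm\phi$. The only other recurrent point is $0$, where $\dv F=4$. Since $V_0=\{0\}$, Assumption 1 holds and Proposition 2 applies.

(b) Let $\phi:=\sqrt2\cos(\pi\xi/L)$. Use a channel $z$ of frequency $1$ and mode $0$, and a channel $a$ of frequency $2$ and mode $1$. Take a smooth $\psi\ge0$, compactly supported in $(0,\infty)$, with $\langle\psi(R_*|\phi|)\rangle=1$. Then $c:=\langle\phi^2\psi(R_*|\phi|)\rangle>0$.

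Let $\omega$ be a smooth $\pi$-periodic function that vanishes exactly at the multiples of $\pi/2$, with $\omega'(0)<0$ and $\omega'(\pi/2)>4/c$. Put
\[
G_z:=\psi(|a|)\sigma_3(z),\qquad G_a:=\sigma_3(a)+ia\,\psi(|a|)\chi(|z|)\,\omega(\arg a-2\arg z).
\]
Conditions (H3) and (H4) are immediate.

The modulus $|Z|$ still evolves as in (\ref{ex}). On $|Z|=R_*$ we have $z'=-z+\sigma_3(z)$. If also $|z|=1$, then $\vartheta:=\arg Z-2\arg z$ obeys $\vartheta'=c\,\omega(\vartheta)$. The recurrent points are therefore the following:
\begin{itemize}
\item the origin, where $\dv F=2$;
\item $|Z|=R_*$ and $z=0$, where $\dv F\ge2$;
\item $|Z|=R_*$, $|z|=1$ and $\vartheta=\pm\pi/2$, where $\dv F\ge-4+c\,\omega'(\pi/2)>0$;
\item $|Z|=R_*$, $|z|=1$ and $\vartheta\in\{0,\pi\}$.
\end{itemize}
The last set consists of two circles, exchanged by $\xi\mapsto L-\xi$, with three negative eigenvalues at each point. So (H1) and (H2) hold with $u_*=(1,R_*\phi)$.

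The function $\phi$ is injective, with $\phi'\ne0$ in the interior and $\phi''\ne0$ at the ends. The proof of Lemma 2(a) thus works with $J=1$, and Step 6 applies. $\hfill\Box$

\medskip
On an interval every eigenvalue is simple, so (a) covers every mode. The number three is minimal by \cite[Theorem 1]{MHH}. By (b) and Proposition 1, six species including the reporter produce any continuous stationary profile $p(\xi)$, or its mirror image $p(L-\xi)$, from almost every initial state.

\section{Conclusion}

We have shown that the restriction to one diffusible molecule does not limit the continuous patterns that a Type-I Turing instability can deliver as a read-out. On any smooth bounded connected domain, suitably designed quiescent cells find their positions, up to a symmetry of the domain, from almost every initial state. The oscillations that accompany Type-I instability are what make this possible, since they allow one molecule to carry many signals.

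The results are existence theorems. The kinetics are tuned to the domain and the diffusion coefficient, and the read-out is continuous but not explicit. We have not estimated the parameter tolerance, the convergence time, or the number of species on a general domain. Whether one network can work over a wide range of domain sizes remains open.

\appendix
\section{Proof of Proposition 2}

Constants $C$ do not depend on $\eps$ or $q$. We give $V$ the $L^2$ norm, for which $T_\theta$ and $\Gamma$ act isometrically. We give $\mathcal X_s$ an equivalent norm in which $\|e^{t\mathcal L}\|\le e^{-\alpha t}$.

Put $N(x):=BG(w)+\eps q(x)$. As a map on $\mathcal X$, it is bounded and has bounded first and second derivatives. The components $X:=\Pi_cx$ and $Y:=\Pi_sx$ satisfy
\[
\dot X=(\mathcal L-\eps)X+\eps\Pi_cN(X+Y),\qquad \dot Y=(\mathcal L-\eps)Y+\eps\Pi_sN(X+Y).
\]
Hence
\begin{align}
|X(t)|\le e^{-\eps t}|X(0)|+C,\qquad \|Y(t)\|\le e^{-\alpha t}\|Y(0)\|+C\eps. \label{bounds}
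\end{align}

Let $\tau:=\eps t$ and $u(\tau):=T_{-t}X(t)$. By Lemma 1(c) and the equivariance of $G$,
\begin{align}
u'=F(u)+T_{-t}\Pi_c\big[N(T_tu+Y)-BG(T_tu)\big]. \label{rot}
\end{align}
The last term is $O(\|Y\|+\eps)$. If $Y$ is a function of $(t,X)$ that is $O(\eps)$ together with its $X$-derivative, then (\ref{rot}) has the form
\begin{align}
u'=F(u)+\tilde F(\tau,u),\qquad \sup\big(|\tilde F|+\|D_u\tilde F\|\big)\le C\eps. \label{pert}
\end{align}
Fix a closed ball $\mathcal B\subset V$ that absorbs, and is forward invariant for, every equation $u'=F(u)+\tilde F$ with $|\tilde F|\le1$.

\head{Step 1: The isolated cell and the instability.}
Solutions of $\dot x=f(x)$ are the spatially constant solutions of (\ref{rd}), and they have $X\in V_0$. Choose $r>0$ such that $G=0$ on the $r$-ball of $V_0$. By (H3), all solutions of (\ref{red}) starting in $\mathcal B\cap V_0$ are in the $r/4$-ball at a common time. By (\ref{bounds}) and (\ref{rot}), for small $\eps$ every constant solution therefore reaches the set $|X|+\|Y\|<r$.

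In this set $\|N(X+Y)\|\le C(\|Y\|+\eps|X|)$. The upper right derivative of $|X|+\|Y\|$ is then at most
\[
-\eps|X|-\alpha\|Y\|+C\eps(\|Y\|+\eps|X|)\le-\tfrac\eps2\,(|X|+\|Y\|).
\]
Thus $0$ is globally asymptotically stable and locally exponentially stable. In particular $A$ is Hurwitz. So is $\tilde A=\tilde A_0+O(\eps)$.

Let $j=j_l\ge1$. By (H4) and the choice of $B$, the compression of $A-A_0$ to $W_j$ by $\pi_j$ is $\eps(\Lambda-1)I+O(\eps^2)$. The simple pole $ik_l$ therefore moves to $ik_l+\eps(\Lambda-1)+O(\eps^2)$. This proves (a).

\head{Step 2: The attractor.}
We use the global center manifold theorem for bounded smooth nonlinearities with a small Lipschitz constant \cite[Section 6.1]{Henry}. For small $\eps$, the solutions defined for all $t\in\R$ with bounded $Y$ form the graph of a $C^1$ map $\Upsilon:V\to\mathcal X_s$, with $\|\Upsilon\|_{C^1}\le C\eps$. For each solution $x$ there is a solution $\tilde x$ on the graph with
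\begin{align}
\|x(t)-\tilde x(t)\|\le Ce^{-\alpha t/2}\|Y(0)-\Upsilon(X(0))\|,\qquad t\ge0. \label{track}
\end{align}
By its characterization, the graph is $\Gamma$-invariant.

On the graph, $X$ obeys an autonomous equation, and (\ref{pert}) holds. Let $t_\eps$ be the first multiple of $2\pi$ exceeding $1/\eps$. Since $T_{t_\eps}=I$, the time-$t_\eps$ map $\mathcal F_\eps$ of this equation converges to the time-one map of (\ref{red}), in $C^1$ on bounded sets.

By (H1) and symmetry, $\mathcal M$ is a compact, normally attracting manifold of fixed points of the limit map. The persistence theorem \cite[Theorem 4.1]{HPS} gives fixed tubular neighborhoods $\mathcal N_1\subset\mathcal N_0$ of $\mathcal M$ with the following property. For small $\eps$, the maximal $\mathcal F_\eps$-invariant subset of $\mathcal N_0$ is a manifold
\[
\mathcal M_\eps=\{u+\zeta_\eps(u):u\in\mathcal M\},
\]
where $\zeta_\eps$ is normal to $\mathcal M$ and $\|\zeta_\eps\|_{C^1}\to0$. It is asymptotically stable and attracts $\mathcal N_1$.

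The action of $\Gamma$ and the short-time flow maps commute with $\mathcal F_\eps$. By maximality they preserve $\mathcal M_\eps$. In particular $\zeta_\eps(u\circ g)=\zeta_\eps(u)\circ g$.

Let $\mathcal A$ be the graph of $\Upsilon$ over $\mathcal M_\eps$. It is asymptotically stable in $\mathcal X$ by (\ref{track}), so its basin is open. It has the stated form, with
\[
S_\theta=\zeta_\eps(T_\theta u_*)+\Upsilon\big(T_\theta u_*+\zeta_\eps(T_\theta u_*)\big).
\]
This formula gives the Lipschitz bound in (c). If $\dim\mathcal M=1$, the components of $\mathcal M_\eps$ are circles. On them $\dot X=\mathcal LX+O(\eps)\ne0$, so they are periodic orbits.

\head{Step 3: Spatial regularity.}
Let $\mathcal Y:=\{u\in C^{5/2}(\bar\Omega;\R^n):\partial_\nu u=0\}$. The Neumann resolvent $(1-\nabla^2)^{-1}$, acting on all components, commutes with $e^{t\mathcal L}\Pi_s$. So the bound of Lemma 1(b) also holds on the domain of $\nabla^2$. By interpolation it holds on $C^{1/2}$ \cite[Theorem 3.1.30]{Lunardi}. By Schauder theory $\mathcal Y=(1-\nabla^2)^{-1}C^{1/2}$, so the bound holds on $\mathcal Y$.

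The map $N$ sends bounded subsets of $\mathcal Y$ to bounded subsets of $\mathcal Y$, because $\partial_\nu N(u)=DN(u)\partial_\nu u$.

For a solution in $\mathcal A$, $X(t)$ is bounded in $\mathcal Y$, since $V\subset\mathcal Y$ is finite-dimensional. The function $Y$ is the unique fixed point of the contraction
\[
Y\mapsto\eps\int_{-\infty}^te^{(t-s)(\mathcal L-\eps)}\Pi_sN(X(s)+Y(s))\,ds
\]
on bounded continuous $\mathcal X_s$-valued functions. Closed balls of $\mathcal Y$ are closed in $\mathcal X$ by the Arzel\`a--Ascoli theorem. The set $\{\sup_t\|Y(t)\|_{\mathcal Y}\le1\}$ is therefore closed, and it is mapped into $\{\sup_t\|Y(t)\|_{\mathcal Y}\le C\eps\}$. Hence $\|Y\|_{\mathcal Y}\le C\eps$ on $\mathcal A$. This completes (c).

\head{Step 4: Volume expansion.}
Let $\mathcal N$ be a tubular neighborhood of $\mathcal M$ of constant radius, with closure in $\mathcal N_1$. Put $\mathcal K:=\mathcal B\setminus\mathcal N$. We claim that there are $\tau_*,\eta_*>0$ with the following property. If $|\tilde F|+\|D_u\tilde F\|\le\eta_*$, then every solution segment of length $\tau_*$ contained in $\mathcal K$ satisfies
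\begin{align}
\int\dv(F+\tilde F)\,d\tau\ge1. \label{expand}
\end{align}

Otherwise there are segments violating (\ref{expand}), with lengths tending to infinity and perturbations tending to zero. A subsequence of their normalized occupation measures converges to a probability measure $\varpi$ on $\mathcal K$. It satisfies
\[
\int\dv F\,d\varpi\le0,\qquad \int\nabla\varphi\cdot F\,d\varpi=0\quad\text{for all }\varphi\in C^1(V).
\]
Applying the second identity to compositions of $\varphi$ with the flow shows that $\varpi$ is invariant under (\ref{red}). By the Poincar\'e recurrence theorem, $\varpi$-almost every point is recurrent. This contradicts (H2) and proves the claim.

Now consider the closed set of values, at a given time, whose solutions stay in $\mathcal K$ forever. By Liouville's formula and (\ref{expand}), its volume is at most $e^{-i}\operatorname{vol}\mathcal K$ for every positive integer $i$. It is therefore a null set. Every solution eventually stays in $\mathcal B$, and the solution maps are diffeomorphisms. Taking a countable union over starting times, we conclude that for small $\eps$ almost every solution of (\ref{pert}) meets $\mathcal N$.

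\head{Step 5: The basin is full.}
Fix $Y(0)\in\mathcal X_s$, and let $X(0)$ range over $V$. Let $(\hat X,\hat Y)$ solve the variational equation with $\hat X(0)\ne0$ and $\hat Y(0)=0$. As long as $\|\hat Y\|\le|\hat X|$, the derivative of $\log|\hat X|$ is at most $C\eps$ in modulus. Hence
\[
\|\hat Y(t)\|\le C\eps\int_0^te^{-\alpha(t-s)}|\hat X(s)|\,ds\le C\eps\,|\hat X(t)| .
\]
For small $\eps$, these estimates therefore hold for all $t\ge0$.

The derivative of $X(0)\mapsto X(t)$ thus has an inverse of norm at most $e^{C\eps t}$. By Hadamard's theorem this map is a diffeomorphism of $V$. So $Y(t)$ is a function of $(t,X(t))$ whose $X$-derivative is $O(\eps)$. By (\ref{bounds}), the function itself is $O(\eps)$ after a time $t_0$ depending only on $Y(0)$ and $\eps$.

From $t_0$ on, (\ref{pert}) holds, with a constant independent of $Y(0)$. The set $\mathcal N$ is $T_\theta$-invariant. By Step 4, for almost every $X(0)$ there is $t\ge t_0$ with $X(t)\in\mathcal N$ and $\|Y(t)\|\le C\eps$. Apply (\ref{track}) from that time. The tracking solution starts over $\mathcal N_1$, so it converges to $\mathcal A$, and so does $x$.

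The basin of $\mathcal A$ is open and contains almost every point of every translate of $V$. It is therefore full. $\hfill\Box$

\end{document}
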